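# The frozen-sign convergence test for absolute value equations: a sharp threshold and undecidability for the Picard iteration

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convergence of a splitting method for the absolute value equation $Ax-|x|=b$ is often argued by freezing the sign matrix of the iterate and bounding the spectral radius of the iteration matrix. We determine what this test proves for the Picard iteration. If $\|A^{-1}\|_2\le 1$, it is necessary and sufficient for global convergence for all $b$. For every $\varepsilon>0$, there are matrices with $\|A^{-1}\|_2<1+\varepsilon$ that pass the test and have unbounded Picard sequences for every $b$. For another matrix with this norm bound that passes the test, it is undecidable whether the iteration with $b=0$ converges from a given rational vector. For the form $x-B|x|=0$, with $B$ possibly singular, global convergence is undecidable under the same restrictions on $B$. Finally, we give nonsymmetric $10\times10$ systems on which the special shift splitting method passes the test for all shifts, with any prescribed margin, and cycles for a large shift.

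**Keywords:** absolute value equation; Picard iteration; shift splitting method; convergence; undecidability

**Mathematics Subject Classification:** 65H10, 90C33, 03D35

## 1. Introduction

We study the absolute value equation (AVE)
$$Ax-|x|=b,\tag{1.1}$$
where $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and $|x|$ is taken entrywise. It is closely tied to the linear complementarity problem (LCP), and through it to linear and quadratic programming [2, 3].

Iteration methods for (1.1) include the Picard method [4], the generalized Newton method [5] and the SOR-like method [6, 7]. The most basic is the Picard iteration
$$x^{(k+1)}=B|x^{(k)}|+c,\tag{1.2}$$
with $B=A^{-1}$ and $c=A^{-1}b$. It is the SOR-like method with parameter 1. For an arbitrary real matrix $B$, it is the fixed point iteration for
$$x-B|x|=c.\tag{1.3}$$
The modulus method for an LCP with matrix $M$ [8] is (1.2) with $B=(\alpha I+M)^{-1}(\alpha I-M)$, the shift splitting (SS) iteration matrix of [9]. Every $B$ with spectral radius $\rho(B)<1$ arises in this way.

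Wu and Li [1] proposed the special SS method
$$\begin{bmatrix}\alpha I+A&-I\\-\hat D&2I\end{bmatrix}\begin{bmatrix}x^{(k+1)}\\y^{(k+1)}\end{bmatrix}=\begin{bmatrix}\alpha I-A&I\\\hat D&0\end{bmatrix}\begin{bmatrix}x^{(k)}\\y^{(k)}\end{bmatrix}+2\begin{bmatrix}b\\0\end{bmatrix},\tag{1.4}$$
where $\alpha>0$ and $\hat D=D(x)=\mathrm{diag}(\mathrm{sign}(x))$. Their analysis holds $\hat D$ fixed and infers convergence from $\rho(M_\alpha(\hat D))<1$, where $M_\alpha(\hat D)$ is the iteration matrix. The SOR-like method is also studied through its iteration matrix in [7]. We call this criterion, imposed for all sign matrices, the *frozen-sign test*. For (1.2) it reads $\rho(BD)<1$. The signs of the iterates change, however, so the error is governed by products of different matrices. Does the test imply convergence? If it does not, can some other computable condition replace it?

The first question is of Markus–Yamabe type. Such questions have negative answers for general maps [10], for linear systems with one nonlinear feedback [11], and for continuous-time linear-threshold networks [12]. Those examples have a linear part separate from the nonlinearity. In (1.2), every coordinate passes through an absolute value, and the test varies all the signs independently. As for the second question, piecewise linear maps can simulate Turing machines [13], and global stability of saturated linear systems is undecidable [14]. These constructions do not require the linear pieces to be stable.

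Our negative results hold even for a stronger test. Let $\|\cdot\|$ be the Euclidean or spectral norm, and put
$$\mu(B)=\max\{\rho(BZ):\ Z\text{ complex diagonal},\ \|Z\|\le1\}.$$
This is the structured singular value [15]. It is known that $\mu(B)$ can be much smaller than every diagonally scaled norm of a complex $B$ [16], but such a gap does not by itself produce a nonconvergent orbit of (1.2). We prove the following.

- If $\|B\|\le1$, the frozen-sign test characterizes global convergence of (1.2) for all $c$ (Theorem 2.1).
- The iteration (1.2) with $\mu(B)<1$ can simulate any rational homogeneous piecewise linear map of the nonnegative orthant (Theorem 2.2).
- The bound $\|B\|\le1$ is sharp. Among matrices with $\mu(B)<1$ and $\|B\|<1+\varepsilon$, the iteration can diverge for every right-hand side, and its convergence for $c=0$ is undecidable (Theorems 2.3–2.5).
- For (1.4) with general real $A$, no fixed safety margin makes the test valid (Theorem 3.1).

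Section 2 treats the Picard iteration, Section 3 treats the special SS method, and Section 4 concludes.

## 2. The frozen-sign test for the Picard iteration method

From now on, a *sign matrix* is a diagonal matrix with diagonal entries $\pm1$. An iteration is *globally convergent* if its equation has a unique solution and every orbit tends to it. We write $x_+=(x+|x|)/2$, and $\mathbf 1$ for the vector of ones.

**Lemma 2.1.** [17] *Equation (1.3) has a unique solution for every $c$ if and only if $I-BD$ is nonsingular for every real diagonal $D$ with $\|D\|\le1$.*

If $\rho(BD)<1$ for every sign matrix, then $\det(I-BD)>0$ at the vertices of the cube $\|D\|\le1$. The determinant is affine in each entry of $D$, so it is positive on the whole cube. Thus the test guarantees unique solvability.

**Theorem 2.1.** *Let $\|B\|\le1$. Then (1.2) is globally convergent for every $c$ if and only if $\rho(BD)<1$ for every sign matrix $D$.*

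*Proof.* The map $f(x)=B|x|+c$ is nonexpansive. For necessity, fix $D$ and choose $c$ so that $x^*=D\mathbf 1$ is a solution. The ball of radius $1/2$ about $x^*$ is invariant, and on it $f(x)-x^*=BD(x-x^*)$. Hence $(BD)^k\to0$.

For sufficiency, let $x^*$ be the solution. Every orbit is bounded. Let $\Omega$ consist of $x^*$ and the limit points of an orbit. Then $\Omega$ is compact and $f(\Omega)=\Omega$. A nonexpansive surjection of a compact metric space is an isometry [18, Section 1.6]. For $x,x'\in\Omega$ we therefore have
$$\|x-x'\|=\|f(x)-f(x')\|\le\big\||x|-|x'|\big\|,$$
which forces $x_ix_i'\ge0$ for all $i$. So one sign matrix $D$ satisfies $|x|=Dx$ throughout $\Omega$. For $x\in\Omega$, this gives $\|x-x^*\|=\|(BD)^k(x-x^*)\|\to0$. Hence $\Omega=\{x^*\}$. □

To go beyond $\|B\|\le1$, we build $B$ from simple parts. Fix
$$P=200,\qquad \theta=1-10^{-5}.$$
A *circuit* is a system
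$$x(t+1)=Ny(t)+Eu(t),\qquad y(t+1)=|x(t+1)|,$$
where $N,E$ are rational and $N$ is strictly lower triangular. We call the entries of $y$ its *nodes*, the entries of $x$ its *arguments*, and $u(t)\ge0$ its *input*. Its *output* $Fy(t)$ is a list of nodes on which no node depends.

If there are $n$ nodes, then $y(t)$ is a fixed continuous, positively homogeneous function of $u(t-n),\dots,u(t-1)$, whatever the state at time $t-n$. Hence each input stream indexed by $\mathbb Z$ has a unique response. Circuits can be joined in series or in parallel. *Closing* a circuit means setting $u=Fy$, which gives (1.2) with $B=N+EF$ and $c=0$.

A circuit has *frozen gain at most $g$* if, for all complex vectors $y,u$,
$$\theta|y|\le|Ny+Eu|\quad\Longrightarrow\quad\|Fy\|_\infty\le g\|u\|_\infty .$$
Forward substitution computes a rational bound $g$ for any circuit, and shows that $u=0$ forces $y=0$. These bounds multiply for circuits in series.

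**Lemma 2.2.** *Closing a circuit of frozen gain less than 1 gives a matrix with $\mu(B)<\theta$.*

*Proof.* Let $ZBy=\lambda y$, where $Z$ is diagonal, $\|Z\|\le1$ and $|\lambda|\ge\theta$. Then $\theta|y|\le|Ny+Eu|$ with $u=Fy$. The gain bound gives $u=0$, and hence $y=0$. □

By a *piecewise linear map* we mean a map given by a finite expression in rational linear forms and absolute values, without constant terms. Such expressions include maxima and minima.

**Lemma 2.3.** *Let $\Psi$ be piecewise linear and nonnegative on nonnegative vectors. One can compute a circuit and an integer $\tau$ such that the output at time $t+\tau$ is $\Psi(u(t),\dots,u(t-m))$.*

*Proof.* A node that reads one nonnegative value copies it with unit delay. Chains of such nodes supply the delayed inputs. Evaluate the absolute values in $\Psi$ one at a time, from the inside out. For each one, add a layer that copies the preceding layer and has one new node. A last layer takes the entries of $\Psi$ as its arguments. □

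The main step is a circuit that transmits isolated pulses without loss but has frozen gain below 1. It rests on a gap between scalar and vector-valued bilinear forms, of the kind familiar from Grothendieck's inequality [19]. For a symmetric array $e=(e_{kl})_{k\ne l}$ with $1\le k,l\le P$, define
$$h_k(e)=\frac1{P-2}\Big(\sum_{l\ne k}e_{kl}-\frac1{P-1}\sum_{i<j}e_{ij}\Big).$$
If $e_{kl}=p_k+p_l$, then $h_k(e)=p_k$.

**Lemma 2.4.** *Let $g_k$ and $e_{kl}$ be complex numbers with $|g_k|\le1$ and $|e_{kl}|\le|g_k-g_l|$. Then $\frac1P\sum_k|h_k(e)|\le0.991$.*

*Proof.* Choose unimodular $\xi_k$ with $\xi_kh_k=|h_k|$, and put $\eta_k=\xi_k-\frac1{2(P-1)}\sum_j\xi_j$. Let $\mathbb E$ denote the mean over independent uniform indices $k,l$. Set $X=|g_k-g_l|$ and $Y=|\eta_k+\eta_l|$. Then
$$\frac1P\sum_k|h_k|=\frac1{P(P-2)}\sum_{k<l}e_{kl}(\eta_k+\eta_l)\le\frac{P}{2(P-2)}\,\mathbb E\,XY.\tag{2.1}$$
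Regard complex numbers as vectors in $\mathbb R^2$. Put $\gamma_k=g_k-\mathbb Eg_k$, $s=\mathbb E|\gamma_k|^2\le1$ and $m=\mathbb E\xi_k$. We have
$$\mathbb EX^2=2s,\qquad \mathbb EY^2=2(1-|m|^2)+\Big(\frac{P-2}{P-1}\Big)^2|m|^2\le2 .$$
Also $X+Y\le4+P/(P-1)$, so $(X+Y)^2\le26$.

Let $t=\langle\gamma_k,\gamma_l\rangle$. Its product with any function of just one index has mean zero. Therefore
$$\mathbb E\,t(Y^2-X^2)=2\|\mathbb E\gamma_k\eta_k^T\|_F^2+2\,\mathbb Et^2\ge2\,\mathbb Et^2 .$$
The $2\times2$ matrix $\mathbb E\gamma_k\gamma_k^T$ has trace $s$, so $\mathbb Et^2=\|\mathbb E\gamma_k\gamma_k^T\|_F^2\ge s^2/2$. By the Cauchy–Schwarz inequality, $\mathbb E(Y^2-X^2)^2\ge4\,\mathbb Et^2\ge2s^2$. It follows that
$$\mathbb E\,XY=\tfrac12\mathbb E(X^2+Y^2)-\tfrac12\mathbb E(X-Y)^2\le s+1-\frac{s^2}{26}\le\frac{51}{26}.$$
The right side of (2.1) is thus at most $\frac{100}{99}\cdot\frac{51}{52}<0.991$. □

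Call a stream *sparse* if any two distinct times at which it is nonzero differ by at least $P$. The *relay* is the following circuit, with scalar input $u$ and output $q_P$:
$$p_k(t+1)=|p_{k-1}(t)|,\qquad e_{kl}(t+1)=|p_k(t)-p_l(t)|,\qquad q_k(t+1)=\Big|q_{k-1}(t)+\tfrac1Ph_k(e(t))\Big|.$$
Here $1\le k\le P$, there is one node $e_{kl}=e_{lk}$ for each pair $k<l$, $p_0=u$ and $q_0=0$.

**Lemma 2.5.** *The relay has frozen gain at most $0.995$. If its input is sparse, then:*

*(a) $q_P(t)=u(t-P-2)$;*

*(b) the input and all nodes other than $q_P$ at time $t$ are fixed linear functions of the arguments at time $t+1$.*

*Proof.* The inequalities defining the frozen gain give
$$|p_k|\le\theta^{-P}|u|,\qquad |e_{kl}|\le\theta^{-1}|p_k-p_l|,\qquad |q_P|\le\theta^{-P}\tfrac1P\sum_k|h_k(e)|.$$
By Lemma 2.4, the gain is at most $0.991\,\theta^{-401}\le0.991/0.99599<0.995$.

Now let $u$ be sparse. At most one of the values $p_k(t)=u(t-k)$ is nonzero. Hence
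$$e_{kl}(t)=p_k(t-1)+p_l(t-1),\qquad h_k(e(t))=p_k(t-1).$$
Induction on $k$ gives $q_k(t)=\frac kP\,u(t-k-2)$, which proves (a).

At time $t+1$, the arguments of the nodes $p_k$ are $u(t),p_1(t),\dots,p_{P-1}(t)$. The argument of $e_{1P}$ then determines $p_P(t)$. The argument of $q_k$ is $\frac kPp_k(t-1)$. These last values determine all $e_{kl}(t)$, and also $q_k(t)=\frac kPp_{k+1}(t-1)$ for $k<P$. This proves (b). □

**Theorem 2.2.** *Let $\Phi:\mathbb R_+^d\to\mathbb R_+^d$ be piecewise linear. One can compute a rational $n\times n$ matrix $B$ with $\mu(B)<\theta$, an integer $T\ge1$, and a matrix $F$ selecting $d$ coordinates, with the following properties. For an orbit of $x^{(k+1)}=B|x^{(k)}|$, put $u^{(k)}=F|x^{(k)}|$.*

*(a) Every orbit satisfies $u^{(k+T)}=\Phi(u^{(k)})$ for $k\ge n+P$. For $k\ge n$, $|x^{(k)}|$ is a fixed continuous, positively homogeneous function of $u^{(k-n)},\dots,u^{(k-1)}$.*

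*(b) If $x^{(0)}=F^Tz$ with $z\ge0$, then $u^{(jT)}=\Phi^j(z)$ for all $j\ge0$.*

*In particular, the iteration is globally convergent if and only if every orbit of $\Phi$ tends to zero.*

*Proof.* For a nonnegative stream $u$, define
$$\tilde u(t)=\Big(u(t)-\mathbf 1\sum_{0<|j|<P}\mathbf 1^Tu(t+j)\Big)_+ .$$
If $\tilde u(t)\ne0$, then $\mathbf 1^Tu(t)>\mathbf 1^Tu(t+j)$ for $0<|j|<P$. Hence $\tilde u$ is always sparse. Moreover, $\tilde u(t)=u(t)$ if $u$ is sparse on the interval $(t-P,t+P)$.

By Lemma 2.3, some circuit outputs $\Phi(\tilde u(t))$ with a fixed delay. This output is sparse because $\Phi(0)=0$. Let $g$ bound the frozen gain of that circuit, and choose $r\ge1$ with $0.995^rg<1$. Pass each output coordinate through $r$ relays in series. By Lemma 2.5, the resulting circuit has frozen gain below 1. Its output at time $t+T$ is $\Phi(\tilde u(t))$, for some fixed $T\ge P$. Close this circuit. Lemma 2.2 gives $\mu(B)<\theta$.

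Take any orbit and extend $u$ by zero to negative times. From time $n$ on, the nodes agree with the response to $u$. Hence $u^{(k)}=\Phi(\tilde u(k-T))$ for $k\ge n$, and $u$ is sparse from time $n$ on. So $\tilde u(k)=u^{(k)}$ for $k\ge n+P$, which proves (a).

In (b), all nodes other than the outputs start at zero. Thus $u^{(k)}=\Phi(\tilde u(k-T))$ holds for all $k\ge1$, and the right side depends only on earlier values of $u$. The sparse stream that equals $\Phi^j(z)$ at time $jT$, $j\ge0$, and vanishes otherwise is the unique solution of this recursion. The last assertion follows from (a) and (b). □

The next lemma brings the norm of $B$ close to 1. For $\kappa>1$ and $L\ge2$ with $\|B\|\le\kappa^L$, define the $L\times L$ block matrix
$$B_L=\begin{bmatrix}0&&&\kappa^{1-L}B\\ \kappa I&0\\&\ddots&\ddots\\&&\kappa I&0\end{bmatrix}.$$

**Lemma 2.6.** *We have $\|B_L\|\le\kappa$ and $\mu(B_L)\le\mu(B)^{1/L}$, and $B_L$ is nonsingular if $B$ is. On nonnegative vectors, $L$ steps of $y\mapsto|B_Ly|$ perform one step of $y\mapsto|By|$ on each block.*

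*Proof.* In $L$ steps, each block passes once through $\kappa^{1-L}B$ and $L-1$ times through $\kappa I$. This gives the last assertion. It also shows that, for diagonal contractions $Z_i$, the product $B_LZ_L\cdots B_LZ_1$ is block diagonal. Its blocks have the form $Z'BZ''$ with diagonal contractions $Z',Z''$, so its spectral radius is at most $\mu(B)$. Taking all $Z_i$ equal gives the bound on $\mu(B_L)$. The other assertions are clear from the block form. □

Fix $\varepsilon>0$. In the next three theorems, $\mathcal C$ is either of the following classes of rational square matrices:
$$\{B:\ \mu(B)<\theta\}\qquad\text{or}\qquad\{B:\ \mu(B)<1,\ \|B\|<1+\varepsilon\}.$$
All their members pass the frozen-sign test and make (1.3) uniquely solvable for every $c$. Both classes are stable under small rational perturbations, since $\mu$ is continuous. Lemma 2.6, with a rational $\kappa\in(1,1+\varepsilon)$, takes us from the first class to the second.

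**Theorem 2.3.** *There is a matrix $A$ with $A^{-1}\in\mathcal C$ such that, for every $b$, the Picard iteration for (1.1) is unbounded for a nonempty open set of initial vectors.*

*Proof.* Apply Theorem 2.2 to $\Phi(z)=2z$ with $d=1$, followed by Lemma 2.6 if necessary. We obtain $B\in\mathcal C$ and an integer $T$ such that every orbit of $x\mapsto B|x|$ satisfies $x^{(k+T)}=2x^{(k)}$ beyond a fixed index. Not all these orbits vanish. Let $K$ be a large multiple of $T$, and let $R$ be the $K$-step map. Then $R\not\equiv0$ and
$$R(R(x))=2^{K/T}R(x).$$
Let $\ell\ge1$ be a Lipschitz constant of $R$, and put $\eta=1/(20\ell)$.

For small rational $\delta>0$, the matrix $B+\delta I$ is nonsingular and lies in $\mathcal C$. Put $A=(B+\delta I)^{-1}$. We can choose $\delta$, independently of $b$, so that the $K$-step Picard map $\tilde R$ satisfies
$$\|\tilde R(x)-R(x)\|\le\eta\|x\|+C_b$$
for some constant $C_b>0$. Consider the open set
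$$U=\{x:\ \|R(x)\|>1.5\|x\|,\ \|x\|>C_b/\eta\}.$$
It contains all large multiples of a nonzero value of $R$. For $x\in U$ and $x'=\tilde R(x)$, we have $\|x'-R(x)\|\le\|R(x)\|/(10\ell)$. Therefore
$$0.9\|R(x)\|\le\|x'\|\le1.1\|R(x)\|,\qquad\|R(x')\|\ge1.9\|R(x)\|.$$
Hence $x'\in U$ and $\|x'\|\ge1.35\|x\|$. □

For global convergence, we use the following result of Blondel, Bournez, Koiran and Tsitsiklis. Let $\sigma_h(s)=\frac12(|s+h|-|s-h|)$, applied entrywise. For $h\ge0$, it clips $s$ to $[-h,h]$.

**Lemma 2.7.** [14] *No algorithm decides, given a rational square matrix $W$, whether the origin is globally asymptotically stable for $z\mapsto\sigma_1(Wz)$.*

**Theorem 2.4.** *No algorithm decides, given $B\in\mathcal C$, whether (1.2) with $c=0$ is globally convergent.*

*Proof.* Let $W$ be given. The condition $\rho(W)<1$ is decidable and is equivalent to local asymptotic stability in Lemma 2.7, so we may assume it. Find $m$ with $\|W^m\|_\infty\le1/2$, and define the norm
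$$V(z)=\sum_{j=0}^{m-1}\|W^jz\|_\infty .$$
Then $V(z)\ge\|z\|_\infty$, and $V(Wz)\le V(z)-\frac12\|z\|_\infty\le\varrho V(z)$ for some $\varrho<1$. For $h\ge0$, consider the piecewise linear map
$$(z,h)\mapsto(z',h'),\qquad z'=\sigma_h(Wz),\quad h'=\min\{h,V(z')\}.\tag{2.2}$$
We claim that all its orbits tend to zero exactly when all orbits of the saturated system do.

Suppose that all saturated orbits tend to zero. If $h=0$, then (2.2) reaches zero in one step. If $h>0$, then $z/h$ follows the saturated system as long as $h$ is unchanged. So eventually we reach a state with $h=V(z)$. From then on, $z'=Wz$ and $h'=V(z')\le\varrho h$, and the orbit tends to zero.

Conversely, suppose that some saturated orbit does not tend to zero. It never enters $\{V\le1\}$, where the system is linear and contracts $V$. Together with $h\equiv1$, it is an orbit of (2.2). This proves the claim.

Represent $z$ as a difference of two nonnegative vectors, and return $z'$ as the pair $(z'_+,(-z')_+)$. This turns (2.2) into a piecewise linear self-map $\Phi$ of an orthant. By Theorem 2.2 and Lemma 2.6, we can compute $B\in\mathcal C$ for which (1.2) with $c=0$ is globally convergent exactly when the saturated system is globally asymptotically stable. Now apply Lemma 2.7. □

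The matrices in this proof may be singular. Theorem 2.4 therefore concerns (1.3) and the modulus method. To reach (1.1), we need an exact simulation with nonsingular $B$. We obtain one by erasing information only through absolute values.

**Theorem 2.5.** *There is a fixed matrix $A$ with $A^{-1}\in\mathcal C$ for which no algorithm decides, given a rational $x^{(0)}$, whether the Picard iteration for $Ax-|x|=0$ converges.*

*Proof.* Fix a two-counter machine whose halting problem, as a function of the initial counters, is undecidable [20]. In its flow graph, an increment has one outgoing arc. A test has two outgoing arcs: one for a zero counter, and one that decrements a positive counter. Give the halting instruction a loop. By inserting idle instructions, we may assume that each instruction has at most two incoming arcs.

*Encoding.* Assign a vector $z_i\in\mathbb R_+^3$ to each instruction $i$. If the counters are $c_1,c_2$, the current instruction has
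$$z_i=(h,u,v)=h\,(1,2^{-c_1},2^{-c_2}),\qquad h>0,$$
and all other $z_j$ vanish. Each arc $a$ acts by a positive diagonal matrix $\Lambda_a$. It halves or doubles $u$ or $v$, or leaves the vector unchanged. On the halting loop, we take $\Lambda_a=I/2$.

Let $w_a=z_i$ for the arc about to be taken, and $w_a=0$ for the other arcs. On encodings, $w=(w_a)$ is a piecewise linear function of $z$. Indeed, for a test of the first counter, $(2u-h)_+$ equals $h$ if $c_1=0$ and equals $0$ otherwise. The two outgoing vectors are therefore
$$w_a=\min\{z_i,(2u-h)_+\mathbf 1\},\qquad w_{a'}=z_i-w_a .$$
The second counter is handled in the same way.

*The circuit.* Compute $w$ by the layered circuit of Lemma 2.3. Next add a layer with arguments
$$\Lambda_aw_a+\Lambda_{a'}w_{a'}\quad\text{and}\quad\Lambda_aw_a-\Lambda_{a'}w_{a'}$$
for each instruction with incoming arcs $a,a'$. A missing arc counts as zero. At most one of $w_a,w_{a'}$ is nonzero, so these two vectors have the same absolute value. A final layer copies the first of them and outputs the next encoding.

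Append enough relays to make the frozen gain less than 1, and close the circuit. This gives $B$ with $\mu(B)<\theta$. Place an initial encoding with $h=1$ on the output nodes, and zeros elsewhere. Call the resulting orbits *valid*. In a valid orbit a single pulse circulates with a period of at least $P$, and each round performs one machine step. If the machine halts, the pulse is eventually halved in every round, and the orbit tends to zero. Otherwise $h=1$ returns forever, and the orbit does not tend to the only fixed point, zero.

*Nonsingularity.* On encodings, the input and each layer before the output are fixed linear functions of the arguments of the next layer. We check this layer by layer.

- It holds wherever the next layer contains a copy.
- It holds for the layer preceding $w$. Once the active arc is known, each absolute value used to compute $w$ has an argument of fixed weak sign. So every node of that layer is a linear function of $w$.
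- The vector $w$ is recovered from the sums and differences.
- The two equal absolute values are recovered from the one that is copied.

Together with Lemma 2.5(b), this gives one matrix $G$ such that
$$|x^{(k)}|=Gx^{(k+1)}=GB|x^{(k)}|$$
along all valid orbits. Hence $B$ is injective on the span $\mathcal Y$ of these vectors $|x^{(k)}|$, which is a rational subspace.

Choose a nonsingular rational $B'$ that agrees with $B$ on $\mathcal Y$. The polynomial $\det(B+t(B'-B))$ is nonzero at $t=1$. For small rational $t>0$, the matrix $B+t(B'-B)$ is therefore nonsingular, has $\mu<\theta$, and has the same valid orbits as $B$. Apply Lemma 2.6 if necessary, and let $A$ be the inverse of the resulting matrix. □

Compare these theorems with the usual sufficient condition $\|A^{-1}\|<1$. By Theorem 2.1, spectral information settles the boundary case $\|A^{-1}\|=1$ completely. Beyond it, an arbitrarily small increase in the norm allows divergence and undecidability, even when every frozen iteration converges.

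## 3. The special SS iteration method

The second row of (1.4) can be read in two ways:
$$2y^{(k+1)}=|x^{(k+1)}|+|x^{(k)}|\qquad\text{or}\qquad 2y^{(k+1)}=D(x^{(k)})(x^{(k+1)}+x^{(k)}).\tag{3.1}$$
One might hope to repair the test by requiring it for all shifts and for diagonal matrices much larger than sign matrices. This also fails. The construction exploits the fact, familiar from robust control [15], that a frozen test examines each frequency separately.

**Theorem 3.1.** *Fix $K\ge1$ and either reading in (3.1). For every sufficiently large $\alpha$, there are $A\in\mathbb R^{10\times10}$ and $b\in\mathbb R^{10}$ with the following properties.*

*(a) For every $\beta>0$ and every real diagonal $D$ with $\|D\|\le K$, the matrix $M_\beta(D)$ exists and $\rho(M_\beta(D))<1$.*

*(b) The AVE (1.1) has a unique solution, and the special SS method with shift $\alpha$ is well defined and has an orbit of period 5.*

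*Proof.* Index $\mathbb R^5$ by $l=0,\dots,4$, and let $(Sx)_l=x_{l+1}$ cyclically. Put
$$f_j=(\cos(2\pi jl/5))_l,\qquad g_j=(\sin(2\pi jl/5))_l ,$$
and let $\Pi_j$ be the orthogonal projector onto $\mathrm{span}\{f_j,g_j\}$ for $j=0,1,2$. The matrix $C=(S+I)^{-1}(S-I)$ is skew-symmetric. On the range of $\Pi_j$, its eigenvalues are $\pm i\tan(\pi j/5)$. According to the reading, define
$$Y(x)=\tfrac12S^{-1}(|Sx|+|x|)\qquad\text{or}\qquad Y(x)=\tfrac12S^{-1}D(x)(Sx+x).$$

*The cycle.* We have $\Pi_1Y(f_2)\ne0$ and $\Pi_2Y(f_1)\ne0$. For the first reading, this follows from $f_1^T|f_2|=f_2^T|f_1|=1$. For the second, it follows from
$$g_1^TD(f_2)(Sf_2+f_2)\in(1.3,1.4),\qquad g_2^TD(f_1)(Sf_1+f_1)\in(-2.2,-2.1).$$
The map $Y$ is linear near $f_1$ and near $f_2$. So for a large $a\ge2K$, the equations
$$x_1=f_2+a^{-1}\Pi_1Y(x_1),\qquad x_2=f_1+a^{-1}\Pi_2Y(x_2)$$
have solutions with $\Pi_1x_1\ne0$ and $\Pi_2x_2\ne0$.

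On the range of $\Pi_1$ or $\Pi_2$, real polynomials in $S$ act as arbitrary complex scalars. Hence there are real polynomials $N_j=\Pi_jN_j$ in $S$ with
$$N_1x_1=\Pi_1(Y(x_2)-ax_2),\qquad N_2x_2=\Pi_2(Y(x_1)-ax_1).$$
None of these choices depends on $\alpha$. For $\alpha>4\|N_1\|\|N_2\|/a$, set
$$A=\begin{bmatrix}aI-\alpha C&N_2\\N_1&aI-\alpha C\end{bmatrix},\qquad b=-\begin{bmatrix}\Pi_0Y(x_1)\\\Pi_0Y(x_2)\end{bmatrix}.$$
Let $S$, $C$ and $Y$ act on each block of $x=(x_1,x_2)$. Applying the three projectors shows that
$$(\alpha C+A)x=Y(x)+b.$$
Multiply this by $S+I$, and use $Sb=b$ and $SA=AS$. We find that $x^{(k)}=S^kx$ and $y^{(k)}=S^kY(x)$ satisfy the first row of (1.4). They satisfy (3.1) by the definition of $Y$. This orbit has period 5.

*The frozen matrices.* We claim that $sI+A-Z$ is nonsingular whenever $\mathrm{Re}\,s\ge0$ and $Z$ is complex diagonal with $\|Z\|\le K$. Put $R=((s+a)I-\alpha C)^{-1}$, so that $\|R\|\le1/a$. Since $\tan(2\pi/5)-\tan(\pi/5)>2$, one of $\|R\Pi_1\|$ and $\|R\Pi_2\|$ is at most $1/\alpha$. A null vector $(v_1,v_2)$ satisfies
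$$v_1=RZ_1v_1-RN_2v_2,\qquad v_2=RZ_2v_2-RN_1v_1,$$
where $Z_1,Z_2$ are the blocks of $Z$. As $\|RZ_j\|\le1/2$, we get
$$\|v_1\|\le2\|RN_2\|\|v_2\|,\qquad\|v_2\|\le2\|RN_1\|\|v_1\|.$$
The product of these two factors is at most $4\|N_1\|\|N_2\|/(a\alpha)<1$. Hence $v_1=v_2=0$, which proves the claim.

With $s=0$, the claim and Lemma 2.1 give unique solvability of (1.1). With $s=\beta$, it shows that $\beta I+A-D/2$ is nonsingular. So $M_\beta(D)$ exists and, using Lemma 2.1 for the first reading, each step of the method is well defined.

An eigenvector $(v,w)$ of $M_\beta(D)$ with eigenvalue $\lambda$ satisfies
$$(\lambda-1)\beta v+(\lambda+1)Av=(\lambda+1)w,\qquad(\lambda+1)Dv=2\lambda w.$$
Suppose that $|\lambda|\ge1$. If $\lambda=-1$, these equations give $v=w=0$. Otherwise,
$$\Big(\beta\frac{\lambda-1}{\lambda+1}I+A-\frac{\lambda+1}{2\lambda}D\Big)v=0 .$$
Here $\mathrm{Re}\,\frac{\lambda-1}{\lambda+1}\ge0$ and $\big|\frac{\lambda+1}{2\lambda}\big|\le1$. The claim again gives $v=w=0$, a contradiction. □

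These matrices are not symmetric, and we do not claim that they are positive definite. Theorem 3.1 refutes the general inference from $\rho(M_\alpha)<1$ to convergence. It does not contradict the statement of [1, Theorem 2.1], which assumes that $A$ is symmetric positive definite.

## 4. Conclusions

For the Picard iteration, the frozen-sign test is exact when $\|A^{-1}\|\le1$ and fails under every larger norm bound. Beyond this threshold, the equations that pass the test can simulate arbitrary computations. Convergence from a given vector is then undecidable for (1.1), and global convergence is undecidable for (1.3). For the special SS method with general real matrices, the test fails with every fixed margin.

Our Picard examples are large, and we have not optimized their dimension or the constant $\theta$. The undecidability results use the right-hand side zero. We have not determined whether global convergence for all right-hand sides simultaneously is decidable, or whether Theorem 2.4 holds for nonsingular $B$.

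## References

1. S. L. Wu, C. X. Li, *A special shift splitting iteration method for absolute value equation*, AIMS Math., **5** (2020), 5171–5183.
2. O. L. Mangasarian, R. R. Meyer, *Absolute value equations*, Linear Algebra Appl., **419** (2006), 359–367.
3. R. W. Cottle, J. S. Pang, R. E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.
4. J. Rohn, V. Hooshyarbakhsh, R. Farhadsefat, *An iterative method for solving absolute value equations and sufficient conditions for unique solvability*, Optim. Lett., **8** (2014), 35–44.
5. O. L. Mangasarian, *A generalized Newton method for absolute value equations*, Optim. Lett., **3** (2009), 101–108.
6. Y. F. Ke, C. F. Ma, *SOR-like iteration method for solving absolute value equations*, Appl. Math. Comput., **311** (2017), 195–202.
7. P. Guo, S. L. Wu, C. X. Li, *On the SOR-like iteration method for solving absolute value equations*, Appl. Math. Lett., **97** (2019), 107–113.
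8. J. L. Dong, M. Q. Jiang, *A modified modulus method for symmetric positive-definite linear complementarity problems*, Numer. Linear Algebra Appl., **16** (2009), 129–143.
9. Z. Z. Bai, J. F. Yin, Y. F. Su, *A shift-splitting preconditioner for non-Hermitian positive definite matrices*, J. Comput. Math., **24** (2006), 539–552.
10. A. Cima, A. Gasull, F. Mañosas, *The discrete Markus–Yamabe problem*, Nonlinear Anal., **35** (1999), 343–354.
11. W. P. Heath, J. Carrasco, M. de la Sen, *Second-order counterexamples to the discrete-time Kalman conjecture*, Automatica, **60** (2015), 140–144.
12. *A counterexample to a conjecture on the global exponential stability of linear-threshold networks*, preprint, 2026, arXiv:2612.10134.
13. H. T. Siegelmann, E. D. Sontag, *On the computational power of neural nets*, J. Comput. Syst. Sci., **50** (1995), 132–150.
14. V. D. Blondel, O. Bournez, P. Koiran, J. N. Tsitsiklis, *The stability of saturated linear dynamical systems is undecidable*, J. Comput. Syst. Sci., **62** (2001), 442–462.
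15. A. Packard, J. Doyle, *The complex structured singular value*, Automatica, **29** (1993), 71–109.
16. S. Treil, *The gap between complex structured singular value μ and its upper bound is infinite*, preprint.
17. S. L. Wu, S. Q. Shen, *On the unique solution of the generalized absolute value equation*, Optim. Lett., **15** (2021), 2017–2024.
18. D. Burago, Y. Burago, S. Ivanov, *A Course in Metric Geometry*, American Mathematical Society, 2001.
19. G. Pisier, *Grothendieck's theorem, past and present*, Bull. Amer. Math. Soc., **49** (2012), 237–323.
20. M. L. Minsky, *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967.
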